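# SHARP LOCAL CONVERGENCE RATES FOR DETERMINISTIC DERIVATIVE FREE MULTILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study derivative-free multilevel minimization in $n$ variables with exact function values. For objectives that are bounded below and have bounded Hessian, we give an algorithm whose limit points are critical and which finds an $\epsilon$-critical point with $O(n\epsilon^{-2})$ evaluations. Near a nondegenerate minimizer with Lipschitz Hessian, its rate is optimal among deterministic algorithms in the following sense. Let the lower level have accuracy $\delta$, and let $\delta\to0$ and then $n\to\infty$. In the worst case, error $O(\delta^q)$ costs $(1+o(1))n(q-1)$ fine-level values for integers $2\le q=o(n)$, and $(\lfloor\alpha\rfloor/2+o(1))n^2$ values for $q=\lceil n^\alpha\rceil$ with non-integer $\alpha>1$. The best order of convergence per function value is $\exp((2+o(1))\ln n/n^2)$.

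**Keywords:** Derivative-free optimization; multilevel optimization; trust-region methods; order of convergence; lower bounds.

**AMS Subject Classification:** 90C56, 90C30, 65K05, 65Y20.

## 1. Introduction

When an objective is computed by solving a differential equation, coarser grids supply cheap approximations of it. Multigrid optimization [13] and recursive trust-region methods [7] use these approximations together with derivatives. Karasözen [8] proposed a derivative-free counterpart, DFRMTR. It chooses between a quadratic interpolation model on the current level and a model from the level below with a corrected gradient. The main result [8, Theorem 4.7] states that every limit point of the iterates is critical, provided that the objective is bounded below and that the Hessians of the objective and of the models are bounded. It does not say how many fine-level values are needed, or how many the lower level saves.

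For a single level, the global cost is now understood. Finite-difference methods find an $\epsilon$-critical point with $O(n\epsilon^{-2})$ values [4, 6], and this order is optimal in high dimension [15]. Kerger [9] proved a nearly quadratic lower bound in $n$ for convex problems. Convergence rates under the Kurdyka–Łojasiewicz property are given in [10]. When gradients are available, the benefit of a cheap function with a similar Hessian is quantified in [18].

Fast local convergence has a longer history. Shamanskii [16] and Brent [2] reused one Jacobian for several Newton steps, and Doikov and Grapiglia [5] analysed this device in derivative-free cubic regularization. Limits on the attainable order are known for one equation in one unknown [3], for restricted classes of iterations [11], and for prescribed kinds of information [19]. The question of the best efficiency as a function of $n$ goes back, for systems of equations, to Brent [1]. We know of no matching bound for minimization from arbitrary adaptive function values.

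In this paper we strengthen the convergence statement of [8] to a sharp rate. We give a variant of DFRMTR that converges globally with no assumption on the lower level or on the model Hessians. It has the $O(n\epsilon^{-2})$ bound and the local rates stated in the abstract. Its local iteration is of the classical Shamanskii type. The main new result is that no deterministic algorithm improves these rates, even in the leading constant as $n\to\infty$. This holds for analytic, strongly convex objectives whose lower level is known completely. Rounding errors and randomized algorithms are not covered.

Section 2 describes the algorithm and Section 3 gives an example. Convergence is proved in Section 4 and optimality in Section 5.

## 2. A derivative free multilevel algorithm

Let $f=f_i$ be the objective on level $i$, and consider
$$\min_{x\in\mathbb R^n}f(x).$$
We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_1,\dots,e_n$ for the coordinate vectors.

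Level $i-1$ hands over its last iterate $x_0$ and the symmetric Hessian $H_0$ of its last model. Our models are
$$Q_k(x_k+s)=f(x_k)+g_k^Ts+\tfrac12s^TH_ks,$$
where $g_k$ comes from linear interpolation on level $i$. While $H_k=H_0$, this is a lower level model with corrected gradient, as in [8, (4)]. The Hessian may be rebuilt on level $i$ every $m$ iterations.

For $k=jm+l$ with $0\le l<m$, put $d_k=(l+1)(m+1)^j$. Then
$$d_0=1,\qquad d_{k+1}=d_k+d_{jm},\qquad d_k\ge k+1.\tag{1}$$

**Step 0: Initialization.** Choose an integer $m\ge1$ and $\delta\in(0,1/2]$. Evaluate $f(x_0)$ and set $\lambda_0=1$, $k=0$.

**Step 1: Linear interpolation.** Put $\tau_k=\delta^{d_{k+1}}$ and $\sigma=\tau_k/\sqrt n$. Compute
$$(g_k)_a=\frac{f(x_k+\sigma e_a)-f(x_k)}{\sigma},\qquad a=1,\dots,n.$$

**Step 2: Model choice.** If $k$ is a positive multiple of $m$ and $\|g_k\|\le1/k$, rebuild the Hessian:
$$(H_k)_{ab}=\frac{f(x_k+\sigma e_a+\sigma e_b)-f(x_k+\sigma e_a)-f(x_k+\sigma e_b)+f(x_k)}{\sigma^2}.$$
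Otherwise keep the current Hessian.

**Step 3: Trial points.** Let $y_k$ minimize $Q_k$ in the trust region with center $x_k$ and radius $\|g_k\|^{1/2}$. Let $y_k'=x_k-g_k/\lambda_k$.

**Step 4: New iterate.** Let $x_{k+1}$ be a point of $\{x_k,y_k,y_k'\}$ with the least value of $f$.

**Step 5: Step size update.** If
$$\|g_k\|\ge2\lambda_k\tau_k\quad\text{and}\quad f(x_k)-f(y_k')<\frac{\|g_k\|^2}{4\lambda_k},$$
set $\lambda_{k+1}=2\lambda_k$. Otherwise set $\lambda_{k+1}=\lambda_k$. Increase $k$ and return to Step 1.

We analyse the infinite sequence on one level, so the results apply to each level in turn. For $k\ge1$, the number of values needed to compute $x_k$ is at most
$$1+k(n+2)+\Big\lfloor\frac{k-1}{m}\Big\rfloor\frac{n(n+1)}2.\tag{2}$$

## 3. Example

Let the lower level be $f_0(x)=\frac12\|x\|^2$, so that $x_0=0$ and $H_0=I$. For $0<\delta\le1/2$, let $\mathcal F_n(\delta)$ be the class of real analytic functions $f$ with
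$$\|D^j(f-f_0)(x)\|\le\delta\qquad(x\in\mathbb R^n,\ j=0,1,2,3).$$
Each such function is strongly convex, and its minimizer satisfies $\|x^*\|\le\delta$.

Theorem 4.2 below gives $\|x_k-x^*\|=O(\delta^{d_k})$ as $\delta\to0$, uniformly on this class. Table 1 lists the resulting counts for $n=4$, the dimension of the shape problem in [8]. They follow from (2) and are not experimental results.

TABLE 1. Fine-level values sufficient for error $O(\delta^q)$ when $n=4$

| $q$ | 2 | 4 | 8 | 16 | 32 | 64 |
|---|---|---|---|---|---|---|
| lower level model only | 7 | 19 | 43 | 91 | 187 | 379 |
| $m=1$ | 7 | 23 | 39 | 55 | 71 | 87 |
| $m=3$ | 7 | 19 | 35 | 47 | 63 | 75 |

We compare these counts with those of all *deterministic algorithms*. Such an algorithm knows $f_0$ and $\delta$. It chooses each query point from the earlier exact values of $f$, and after $N$ values it outputs a point $z_N$. Its memory and computations are unrestricted.

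- $N_n(q)$ is the least $N$ with the following property. There is a constant $C$ such that, for every sufficiently small $\delta$, some algorithm guarantees $\|z_N-x^*\|\le C\delta^q$ on $\mathcal F_n(\delta)$.
- $\rho_n$ is the supremum of the numbers $\rho$ with the following property. For some $\delta$ and some algorithm, every $f\in\mathcal F_n(\delta)$ satisfies $\|z_N-x^*\|\le\exp(-\rho^N)$ for infinitely many $N$.

Theorem 5.3 gives the asymptotic behaviour of these quantities.

## 4. Convergence of the multilevel method

We use the following assumptions. The third is needed only for the local results.

- **A.1:** $f\in C^2(\mathbb R^n)$ and $\|\nabla^2f\|\le L$ everywhere, where $L\ge1$.
- **A.2:** $D=f(x_0)-\inf f$ is finite.
- **A.3:** $\nabla f(x^*)=0$, the matrix $A=\nabla^2f(x^*)$ is positive definite, and $\nabla^2f$ is Lipschitz near $x^*$.

Taylor's theorem, A.1 and (1) give
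$$\|g_k-\nabla f(x_k)\|\le L\tau_k/2,\qquad\tau_k\le2^{-k-2}.\tag{3}$$

**Lemma 4.1.** *Under A.1, Step 5 doubles $\lambda_k$ at most $\log_2(2L)$ times. At every other iteration,*
$$\|\nabla f(x_k)\|^2\le16L\big(f(x_k)-f(x_{k+1})\big)+3L^24^{-k}.\tag{4}$$

*Proof.* Suppose that $\lambda_k\ge L$ and $\|g_k\|\ge2\lambda_k\tau_k$. The error in (3) is then at most $\|g_k\|/4$, so
$$f(x_k)-f(y_k')\ge\frac{3\|g_k\|^2}{4\lambda_k}-\frac{L\|g_k\|^2}{2\lambda_k^2}\ge\frac{\|g_k\|^2}{4\lambda_k}.$$
Thus a doubling requires $\lambda_k<L$. This proves the first claim and shows that $\lambda_k\le2L$ always.

Without a doubling, either $\|g_k\|\le4L\tau_k$ or $\|g_k\|^2\le8L(f(x_k)-f(x_{k+1}))$. Both cases give (4), because $\|\nabla f(x_k)\|^2\le2\|g_k\|^2+L^2\tau_k^2/2$. □

**Theorem 4.1.** *Let A.1 and A.2 hold, and let $x_0,H_0$ be arbitrary. Then $\sum_k\|\nabla f(x_k)\|^2<\infty$, so every limit point is critical. If $m\ge\sqrt n$ and $0<\epsilon\le1$, an iterate with $\|\nabla f(x_k)\|\le\epsilon$ is reached within*
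$$Cn\big((1+LD)\epsilon^{-2}+\log_2^2(2L)\big)$$
*evaluations, where $C$ is an absolute constant.*

*Proof.* Summing (4) proves the first statement.

Let $K$ be the first index with $\|\nabla f(x_K)\|\le\epsilon$. By (4), each iteration without a doubling and with $\log_2(3L/\epsilon)\le k<K$ decreases $f$ by at least $\epsilon^2/(32L)$. Hence
$$K\le32LD\epsilon^{-2}+\log_2(2L)+\log_2(3L/\epsilon)+1.$$
Apart from rebuilds, each iteration costs $n+2$ values.

A rebuild at $k<K$ implies $\epsilon<1/k+L2^{-k}$, so $k\le k_1:=\max\{2/\epsilon,\log_2(2L/\epsilon)\}$. There are therefore at most $\lfloor k_1/m\rfloor\le k_1^2/m^2\le k_1^2/n$ rebuilds. Together they cost at most $nk_1^2$ values. □

Under A.3, put $r_k=\|x_k-x^*\|$ and $\theta_k=\|H_k-A\|$. In the rest of this section, constants depend only on $n$, $L$, $\|A^{-1}\|$, and the radius and Lipschitz constant in A.3, unless stated otherwise.

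**Lemma 4.2.** *Under A.1 and A.3, there are constants $B\ge1$ and $0<c_0\le1/(2LB)$ with the following property. Let $k_0\ge0$ be a multiple of $m$, and suppose that*
$$\max\{r_{k_0},\theta_{k_0},\delta^{d_{k_0}}\}\le\zeta\le c_0.$$
*If $k\ge k_0$ and the Hessian is rebuilt at all multiples of $m$ strictly between $k_0$ and $k$, then*
$$r_k\le b_k:=B^{-1}(B\zeta)^{d_k/d_{k_0}}.$$

*Proof.* Suppose first that $r_k,\theta_k,\tau_k\le c_1$ for a small constant $c_1$. Then $H_k$ is positive definite, $\|H_k^{-1}\|\le2\|A^{-1}\|$ and $\|g_k\|\le L(r_k+\tau_k)$. The Newton step of the model therefore lies in the trust region, and
$$y_k-x^*=H_k^{-1}\big(H_k(x_k-x^*)-g_k\big)=O(r_k^2+\theta_kr_k+\tau_k).$$
All three points in Step 4 lie in a ball on which $f(x)-f(x^*)$ is bounded above and below by positive multiples of $\|x-x^*\|^2$. Since $f(x_{k+1})\le f(y_k)$, there is $C_1\ge1$ with
$$r_{k+1}\le C_1(r_k^2+\theta_kr_k+\tau_k).\tag{5}$$
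Each entry of a rebuilt Hessian is an average of the corresponding second derivative over points within $2\sigma$ of $x_k$. After enlarging $C_1$, a rebuild with $r_k,\tau_k\le c_1$ thus gives $\theta_k\le C_1(r_k+\tau_k)$.

Take $B=2C_1(1+C_1)$ and $c_0=\min\{c_1/(2C_1),1/(2LB)\}$. The numbers $b_k$ decrease from $b_{k_0}=\zeta$. For $k=jm+l\ge k_0$, relation (1) and the inequality $d_{k+1}\ge2d_{k_0}$ give
$$b_{k+1}=Bb_kb_{jm},\qquad\tau_k\le\zeta^{d_{k+1}/d_{k_0}}\le b_kb_{jm}.$$
If the claim holds up to $k$ and the rebuilds up to $k$ take place, then $\theta_k\le2C_1b_{jm}$. Now (5) gives $r_{k+1}\le C_1(2+2C_1)b_kb_{jm}=b_{k+1}$. □

**Theorem 4.2.** *Let A.1–A.3 hold.*

(a) *If $\|x_0-x^*\|\le\delta$, $\|H_0-A\|\le\delta$ and $\delta\le c_0$, then $\|x_k-x^*\|\le(B\delta)^{d_k}$ for all $k$.*

(b) *Let $x_0,H_0$ be arbitrary, and suppose that $x^*$ is a limit point. Then $x_k\to x^*$. For all large $N$, the latest iterate $z_N$ after $N$ evaluations satisfies*
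$$\|z_N-x^*\|\le\exp\big(-c\,\rho(n,m)^N\big),\qquad\ln\rho(n,m)=\frac{\ln(m+1)}{m(n+2)+n(n+1)/2},\tag{6}$$
*where $c>0$ may depend on the run.*

*Proof.* (a) Use Lemma 4.2 with $k_0=0$ and $\zeta=\delta$. Whenever its conclusion holds at an index $k\ge1$,
$$\|g_k\|\le2Lb_k\le2L(B\delta)^{k+1}\le2^{-k}\le1/k.$$
By induction, every scheduled rebuild takes place, and the lemma applies to all $k$.

(b) Theorem 4.1 and (3) give $g_k\to0$, and hence $x_{k+1}-x_k\to0$. If the sequence did not converge to $x^*$, it would have a limit point on every small sphere around $x^*$. These points would be critical, whereas $x^*$ is an isolated critical point. So $x_k\to x^*$.

Near $x^*$, the quantities $\|\nabla f\|^2$ and $f-f(x^*)$ are comparable. By (4), there is $c'\in(0,1)$ such that, for all large $k$,
$$f(x_{k+1})-f(x^*)\le(1-c')\big(f(x_k)-f(x^*)\big)+L4^{-k}.$$
Thus $g_k$ tends to zero geometrically, and eventually every scheduled rebuild takes place. Lemma 4.2 then applies with $\zeta=c_0$ and a large $k_0$. It gives $r_k\le\vartheta^{d_k}$ for $k\ge k_0$ and some $\vartheta<1$. A cycle of $m$ iterations multiplies $d_k$ by $m+1$ and costs at most $m(n+2)+n(n+1)/2$ values. This proves (6). □

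## 5. Optimality of the rate of convergence

Fix a deterministic algorithm. We modify the objective during its run while preserving all values already returned. This is the resisting oracle method [14], and perturbations that vanish at earlier points are used in one variable in [3]. Our task is to keep moving the minimizer by quadratic perturbations until almost $n^2/2$ values have been spent.

In this section $c$, $C$ and the constants in $O(\cdot)$ depend only on $n$ and on the parameter $\eta$ or $\mu$ of the statement being proved. We always take $\delta$ below a threshold with the same dependence.

Let $\mathcal A$ be the Banach algebra of bounded holomorphic functions on $\{y\in\mathbb C^n:\|\operatorname{Im}y\|<1\}$ that are real on $\mathbb R^n$, with the supremum norm. By Cauchy's estimates, the derivatives of $g\in\mathcal A$ up to order three are bounded on $\mathbb R^n$ by $C\|g\|_{\mathcal A}$. In particular, $\|g\|_{\mathcal A}\le c\delta$ implies $f_0+g\in\mathcal F_n(\delta)$.

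Put $G(y)=\exp(-y_1^2-\dots-y_n^2)$. If $P$ is a real polynomial of degree at most three, then $\|GP\|_{\mathcal A}$ is at most $C$ times the largest modulus of its coefficients.

Let $f\in\mathcal F_n(\delta)$ have minimizer $x$. Take a *multiplier* $\psi\in\mathcal A$ with $\|\psi\|_{\mathcal A}\le\delta$ and an *amplitude* $0<h\le2|\psi(x)|$. A *move* replaces $f$ by
$$f^+=f-\frac{h}{\psi(x)G(x)}\,\psi GP.$$
It preserves the values at the zeros of $\psi P$. We use two kinds.

- In a *linear move*, $P(y)=\xi^T(y-x)$ with $\|\xi\|=1$.
- In a *quadratic move*, $P(y)=(y-x^-)^TE(y-x^-)/(2\sqrt n)$. Here $E$ is symmetric, $\|E\|_F\le n$, and $s=x-x^-$ satisfies $\|s\|\le2h$.

**Lemma 5.1.** *A move satisfies $\|f^+-f\|_{\mathcal A}\le C\|\psi\|_{\mathcal A}$. If $f^+\in\mathcal F_n(\delta)$, its minimizer $x^+$ satisfies, for the two kinds respectively,*
$$x^+-x=h\big(\xi+O(\delta)\big),\qquad x^+-x=h\big(Es/\sqrt n+O(\delta\|s\|)\big).$$
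*In both cases $\|x^+-x\|\le2h$.*

*Proof.* The weight $w=h\psi G/(\psi(x)G(x))$ satisfies $w(x)=h$. Since $\|x\|\le\delta$, both $\|w\|_{\mathcal A}$ and $\|wP\|_{\mathcal A}$ are at most $C\|\psi\|_{\mathcal A}$. In particular, $\nabla w(x)=O(\delta)$.

Let $\bar A$ be the mean Hessian of $f^+$ on the segment $[x,x^+]$. Then $\|\bar A-I\|\le\delta$ and
$$\bar A(x^+-x)=-\nabla f^+(x)=h\nabla P(x)+P(x)\nabla w(x).$$
For a linear move, $P(x)=0$. For a quadratic move, $|P(x)|\le C\|s\|^2\le Ch\|s\|$. This gives both formulas. The last claim follows because $\|s\|\le4\delta$. □

Let $\mathbb S$ be the space of symmetric $n\times n$ matrices with the Frobenius inner product. For a subspace $U\subset\mathbb S$ with orthonormal basis $(B_a)$, define
$$\Phi_U(X)=\frac1n\sum_aB_aXB_a.$$
This map does not depend on the basis, is additive over orthogonal sums of subspaces, and preserves positive semidefiniteness. For $X\succeq0$,
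$$\Phi_U(X)\preceq\Phi_{\mathbb S}(X)=\frac{(\operatorname{tr}X)I+X}{2n}\preceq\frac{\operatorname{tr}X}{n}I,\qquad\operatorname{tr}\Phi_U(X)\le\frac{\dim U}{n}\|X\|.\tag{7}$$
The identity follows by using the standard basis of $\mathbb S$.

We next arrange at most $n+1$ moves in a random *chain*. Suppose that the current minimizer is $\bar x_0$. Let $Y$ be a set of points already queried, and let $\varphi$ be a multiplier that vanishes at all other points queried so far. Fix an integer $t$ and amplitudes $\hat h\le h$.

1. Move 1 is a linear move with amplitude $\hat h$ and a random direction $\xi$. It is chosen to preserve all values returned so far.
2. After move $l$, whose minimizer is $\bar x_l$, the algorithm makes $t$ queries to the current function. We call them batch $l$.
3. Let $W_l^-$ consist of all $E\in\mathbb S$ with $(y-\bar x_{l-1})^TE(y-\bar x_{l-1})=0$ for every $y$ in $Y$ or in batches $1,\dots,l-1$. Let $W_l\subset W_l^-$ be defined by imposing this condition on batch $l$ as well.
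4. Move $l+1$ is quadratic, with multiplier $\varphi$, amplitude $h$ and $x^-=\bar x_{l-1}$. Its matrix $E_l$ is the sum of an orthonormal basis of $W_l$ with independent uniform signs.

Every move preserves the earlier answers, and $W_l^-$ is known before move $l$ is drawn. When we use a chain, we shall check for all outcomes that the functions stay in $\mathcal F_n(\delta)$ and that the amplitudes are allowed.

Put
$$v_l=\frac{\bar x_l-\bar x_{l-1}}{\hat h\,h^{l-1}},\qquad X_l=\mathbb E\,v_lv_l^T,\qquad a_l=\operatorname{tr}X_l\quad(l\ge1),$$
and $a_0=n\|\mathbb E\,\xi\xi^T\|$. Lemma 5.1 gives $\|v_l\|\le C$ and
$$v_1=\xi+O(\delta),\qquad v_{l+1}=E_lv_l/\sqrt n+O(\delta).\tag{8}$$

**Lemma 5.2.** *In a chain, $X_{l+1}=\mathbb E\,\Phi_{W_l}(v_lv_l^T)+O(\delta)$. If a subspace $U\subset\mathbb S$ is known before move $l$ and $\dim U\le d$, then*
$$\mathbb E\operatorname{tr}\Phi_U(v_lv_l^T)\le\frac{d}{n^2}\,a_{l-1}+O(\delta).$$

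*Proof.* By (8), the second moment of $v_{l+1}$, conditional on the history before move $l+1$, is $\Phi_{W_l}(v_lv_l^T)+O(\delta)$. This proves the first claim.

By (7), the conditional second moment of $v_l$ has norm at most $\|v_{l-1}\|^2/n+O(\delta)$ for $l\ge2$. For $l=1$ its norm is $a_0/n+O(\delta)$. Apply the trace bound in (7) conditionally and take expectations. □

**Theorem 5.1.** *If $0<\eta<1$ and $q$ is an integer with $2\le q\le\eta^2n/32$, then*
$$N_n(q)>(q-1)\lfloor(1-\eta)n\rfloor.$$

*Proof.* Put $t=\lfloor(1-\eta)n\rfloor$. Answer the first $t$ queries with $f_0$, and let $Y$ be the set of these points. Draw $\xi$ uniformly from an orthonormal basis of $Y^\perp$. The linear move then preserves these answers, and $1\le a_0\le1/\eta$.

Run a chain of $q-1$ moves in which all multipliers and amplitudes equal the constant $h=c\delta$. For small $c$, Lemma 5.1 keeps every function in $\mathcal F_n(\delta)$.

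If $\dim U\le t$, the matrix $\Phi_U(vv^T)$ has rank at most $t$. Compressing (7) to its range gives
$$\operatorname{tr}\Phi_U(vv^T)\le\frac{t+1}{2n}\|v\|^2,\qquad\text{whereas}\qquad\operatorname{tr}\Phi_{\mathbb S}(vv^T)=\frac{n+1}{2n}\|v\|^2.$$
Apply this to $W_l^-\ominus W_l$. Apply Lemma 5.2 to $\mathbb S\ominus W_l^-$, which has dimension at most $qn$. We obtain
$$a_{l+1}\ge\frac\eta2a_l-\frac qna_{l-1}-O(\delta).$$
We have $a_1\ge(\eta/4)a_0$. If $a_l\ge(\eta/4)a_{l-1}$, then $a_{l+1}\ge(3\eta/8)a_l-O(\delta)$. Induction therefore gives $a_l\ge(\eta/4)a_{l-1}\ge(\eta/4)^l$ for $l\le q-1$.

For some outcome, then, $\|\bar x_{q-1}-\bar x_{q-2}\|\ge c\delta^{q-1}$. The functions before and after the last move give the same first $(q-1)t$ answers. Any output based on these answers has error at least $c\delta^{q-1}/2$ for one of them. This is not $O(\delta^q)$. □

The preceding recursion is useful only when the number of constraints is a small fraction of $n^2$. The next lemma works whenever a fixed fraction of the Hessian remains undetermined. Its proof combines an invariant cone with a pigeonhole choice of a spectral gap. The latter device is familiar from spectral regularity lemmas [17].

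**Lemma 5.3.** *For every $\mu\in(0,1/2]$ there is $\beta\in(0,1)$, depending only on $\mu$, with the following property. Let $n\ge12/\beta$ and $t=\lfloor\beta n/3\rfloor$. Consider a chain with $|Y|\le(1/2-\mu)n^2$ and with $\xi$ uniform on $\{e_1,\dots,e_n\}$. For some outcome of the first $n$ moves, there is a subspace $V\subset\mathbb R^n$ of dimension $t$ such that*
$$\{v\in V:\|v\|\le c\}\subset\{Ev_n/\sqrt n:\ E\in W_n,\ \|E\|_F\le1\}.\tag{9}$$

*Proof.* Put $\gamma=\mu^3/68$ and $\beta=(\gamma\mu^2/64)^2$.

Let $W$ be the space of Hessians of the polynomials of degree at most two that vanish on $Y$. It contains every $E\in\mathbb S$ with $y^TEy=0$ on $Y$, so $\dim W\ge\mu n^2$. To obtain $W_l^-$, we require in addition that the polynomial vanish on the earlier batches and have zero value and gradient at $\bar x_{l-1}$. Hence $W_l^-\subset W$ and
$$\dim(W\ominus W_l^-)\le nt+n+1\le\beta n^2.$$

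Let $J:W_n\to\mathbb R^n$ be the map $E\mapsto Ev_n/\sqrt n$. For the following moment calculation only, remove the $t$ leading right singular directions of $J$ from $W_n$. Draw $E_n$ from the remaining subspace and define $v_{n+1}=JE_n$. Lemma 5.2 still holds, and $\dim(W_l^-\ominus W_l)\le2t\le\beta n$ for all $l\le n$.

Write $T=\Phi_W$ and $X_0=I/n$. Then $a_0=\operatorname{tr}X_0$ and $X_1=X_0+O(\delta)$. For $1\le l\le n$,
$$X_{l+1}=TX_l-R_l+O(\delta),\qquad R_l=\mathbb E\,\Phi_{W\ominus W_l}(v_lv_l^T).$$
By (7) and Lemma 5.2,
$$0\preceq R_l\preceq\frac{a_l}{n}I,\qquad\operatorname{tr}R_l\le\beta(a_{l-1}+a_l)+O(\delta).$$
Since $\|R_l\|_F^2\le\|R_l\|\operatorname{tr}R_l$ and $a_l\le\sqrt n\|X_l\|_F$, it follows that
$$\|X_{l+1}-TX_l\|_F\le\sqrt{2\beta}\,\max\{\|X_l\|_F,\|X_{l-1}\|_F\}+O(\sqrt\delta).\tag{10}$$

The operator $T$ is self-adjoint on $\mathbb S$. It is a restriction of $n^{-1}\sum_aB_a\otimes B_a$, where $(B_a)$ is an orthonormal basis of $W$. The squares of its eigenvalues therefore sum to at most $\dim W/n^2\le1$. Thus at most $16/\mu^2$ eigenvalues have modulus at least $\mu/4$. Consequently there is $\kappa\in[\mu/4+\gamma,\mu/2]$ such that no eigenvalue has modulus in $(\kappa-\gamma,\kappa)$.

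Let $\Pi$ project onto the eigenspaces with eigenvalues of modulus at least $\kappa$. Put
$$u_l=\|\Pi X_l\|_F,\qquad w_l=\|X_l-\Pi X_l\|_F.$$
We have
$$\mu\|X_0\|_F^2\le\frac{\dim W}{n^3}=\langle X_0,TX_0\rangle\le u_0^2+\frac\mu2\|X_0\|_F^2.$$
So $u_0\ge\sqrt{\mu/(2n)}$ and $w_0\le\sqrt{2/\mu}\,u_0$. We claim that
$$w_l\le\frac2\mu u_l,\qquad u_l\ge\frac\mu4u_{l-1}\qquad(1\le l\le n+1).\tag{11}$$

For $l=1$ this follows from $X_1=X_0+O(\delta)$. Suppose that it holds up to $l$. Then $u_l\ge c$, and the maximum in (10) is at most $16u_l/\mu^2$. For small $\delta$, the right side of (10) is therefore at most $32\sqrt\beta\,u_l/\mu^2=\gamma u_l/2$. Hence
$$u_{l+1}\ge\Big(\kappa-\frac\gamma2\Big)u_l\ge\frac\mu4u_l$$
and
$$w_{l+1}\le(\kappa-\gamma)\frac2\mu u_l+\frac\gamma2u_l\le\frac2\mu\Big(\kappa-\frac\gamma2\Big)u_l\le\frac2\mu u_{l+1}.$$
This proves (11).

In particular, $\mathbb E\|v_{n+1}\|^2\ge u_{n+1}\ge c$, so $\|JE_n\|^2\ge c$ for some outcome. The matrix $E_n$ has norm at most $n$ and is orthogonal to the $t$ leading right singular directions of $J$. The $t$ largest singular values of $J$ are therefore at least $\sqrt c/n$. The span $V$ of the corresponding left singular vectors satisfies (9), with a new constant $c$. □

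**Theorem 5.2.** *For every $\eta\in(0,1)$ there are $K_\eta$ and $n_\eta$, depending only on $\eta$, with the following property. Let $n\ge n_\eta$, and let $\delta$ be sufficiently small in terms of $n$ and $\eta$. For every deterministic algorithm there is $f\in\mathcal F_n(\delta)$ such that*
$$\|z_N-x^*\|\ge\delta^{(K_\eta n)^j}\qquad\text{for all integers }j\ge1\text{ and }1\le N\le j(1-\eta)n^2/2.$$

*Proof.* Take $\beta$ and $t$ from Lemma 5.3 with $\mu=\eta/2$. Let $n\ge12/\beta$ be so large that $\binom{t+3}{3}>2n^2$. Since $t\ge\beta n/4$,
$$R:=\Big\lceil\frac{(1-\eta)n}{2t}\Big\rceil\le\frac2\beta+1.$$
Starting from $f_0$, we divide the run into blocks of $R$ chains. Each chain has $n$ batches and $n+1$ moves. A block thus contains between $(1-\eta)n^2/2$ and $n^2$ queries.

At the start of block $j$ we shall have $\varphi_j\in\mathcal A$ and $h_j>0$ with these properties:

- $\varphi_j$ vanishes at all earlier queries and outputs;
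- $\|\varphi_j\|_{\mathcal A}\le2^{1-j}\delta^2$;
- $|\varphi_j|\ge h_j$ at the current minimizer;
- $h_j\le h_{j-1}/2$ if $j>1$.

We begin with $\varphi_1\equiv h_1=\delta^2$.

*Admissibility.* All moves of block $j$ will have multipliers of norm at most $\|\varphi_j\|_{\mathcal A}$ and amplitudes at most $h_j$. Lemma 5.1 and induction over the moves give two facts, for every outcome. First, the norms of all perturbations sum to at most $C\delta^2$, so every function lies in $\mathcal F_n(\delta)$. Second, from the start of block $j$ onwards, the minimizer travels a total distance of at most $4R(n+1)h_j$. Since $\|\nabla\varphi_j\|\le C\delta^2$,
$$|\varphi_j|\ge h_j/2\quad\text{at all subsequent minimizers.}\tag{12}$$
In particular, the amplitude $h_j$ is allowed with the multiplier $\varphi_j$ throughout the block.

*One chain.* Write $\varphi=\varphi_j$ and $h=h_j$. At the start of a chain we shall have an exponent $p\ge1$ and a multiplier $\psi$ that vanishes at all queries and outputs so far, with
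$$\|\psi\|_{\mathcal A}\le\|\varphi\|_{\mathcal A},\qquad|\psi(\bar x_0)|\ge h^p.$$
For the first chain of the block, take $\psi=\varphi$ and $p=1$.

Let $Y$ be the set of points queried so far in this block. Then $|Y|\le(R-1)nt<(1/2-\mu)n^2$. Run the chain of Lemma 5.3, using $\psi$ and $\hat h=h^p$ for its linear move. Fix an outcome of the first $n$ moves for which (9) holds, where we may assume $c\le1$. Put $r=ch^{p+n}$.

For any $\xi'$ in the unit ball of $V$, Lemma 5.1 and (9) let us choose the last quadratic move, with matrix in $W_n$, so that
$$\bar x_{n+1}=\bar x_n+r\big(\xi'+O(\delta)\big).\tag{13}$$

Let $Z$ consist of the queries and outputs of the current block up to the end of batch $n$. Let $\Pi_V$ be the orthogonal projection onto $V$. Since $|Z|\le2n^2<\binom{t+3}{3}$, there is a nonzero polynomial $\pi$ on $V$, of degree at most three, that vanishes at $\Pi_V(z-\bar x_n)/r$ for every $z\in Z$.

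Normalize $\pi$ so that the maximum of $|\pi|$ on the unit ball of $V$ is one. Its coefficients in orthonormal coordinates are then bounded by $C$. Choose $\xi'$ in (13) to be a point where this maximum is attained, and define
$$\chi(y)=c'r^3\,\pi\big(\Pi_V(y-\bar x_n)/r\big)\,G(y).$$
As $r\le1$, a sufficiently small constant $c'$ ensures $\|\chi\|_{\mathcal A}\le1/2$. By (13), $|\chi(\bar x_{n+1})|\ge c'r^3/4$.

The new multiplier $\psi=\varphi\chi$ vanishes at all queries and outputs so far. By (12) and $h\le\delta^2$, it satisfies
$$\|\psi\|_{\mathcal A}\le\tfrac12\|\varphi\|_{\mathcal A},\qquad|\psi(\bar x_{n+1})|\ge ch^{3p+3n+1}\ge h^{3p+3n+2}.$$
The next chain can therefore start with $p$ replaced by $3p+3n+2$.

*Passing to the next block.* Each chain triples $p+(3n+2)/2$. After $R$ chains the exponent is a number $p_*$ with $2\le p_*\le3^{R+1}n$. Let $\varphi_{j+1}$ be the last multiplier $\psi$, and put $h_{j+1}=h_j^{p_*}$. The four required properties hold.

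*The limit.* The perturbations converge in $\mathcal A$ and define a function $f\in\mathcal F_n(\delta)$. It agrees with every answer given, so the run we have constructed is the run of the algorithm on $f$. By strong convexity, the minimizers converge to its minimizer $x^*$.

If $N\le j(1-\eta)n^2/2$, then $\varphi_{j+1}(z_N)=0$, while (12) gives $|\varphi_{j+1}(x^*)|\ge h_{j+1}/2$. Since $\|\nabla\varphi_{j+1}\|\le1/2$,
$$\|z_N-x^*\|\ge h_{j+1}=\delta^{2p_*^j}.$$
The theorem follows with $K_\eta=2\cdot3^{2/\beta+2}$. □

We can now state the main result.

**Theorem 5.3.** *For deterministic algorithms with exact function values on the classes $\mathcal F_n(\delta)$, the following hold as $n\to\infty$.*

(a) *For integers $2\le q=o(n)$,*
$$N_n(q)=(1+o(1))\,n(q-1).$$

(b) *For every fixed non-integer $\alpha>1$,*
$$N_n(\lceil n^\alpha\rceil)=\Big(\frac{\lfloor\alpha\rfloor}2+o(1)\Big)n^2.$$

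(c) *For all large $n$, and up to absolute constant factors, $N_n(q)$ equals $nq$ for integers $2\le q\le n$, and $n^2\ln q/\ln n$ for integers $q\ge n$.*

(d) *The best order of convergence per function value satisfies*
$$\ln\rho_n=(2+o(1))\frac{\ln n}{n^2}.$$

*In each case the algorithm of Section 2 attains the stated rate with some $m\ge\sqrt n$. It then also has all the global guarantees of Theorem 4.1.*

*Proof.* The constants of Theorem 4.2(a) are uniform on $\mathcal F_n(1/2)$. Hence (2) bounds $N_n(q)$ whenever $d_k\ge q$.

(a) Taking $m=n$ and $k=q-1$ gives $N_n(q)\le1+(q-1)(n+2)$ for $q\le n$. Theorem 5.1, with $\eta$ arbitrarily small, gives the lower bound.

(b) Put $j=\lfloor\alpha\rfloor$, $m=\lceil n^{\alpha/(j+1)}\rceil$ and $k=(j+1)m$. Then $\sqrt n\le m=o(n)$ and $d_k=(m+1)^{j+1}\ge\lceil n^\alpha\rceil$. The count (2) is $(j/2+o(1))n^2$.

Conversely, fix $\eta$. For large $n$ we have $(K_\eta n)^j<n^\alpha$, so Theorem 5.2 gives $N_n(\lceil n^\alpha\rceil)>j(1-\eta)n^2/2$.

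(c) For the upper bounds take $m=n$, with $k=q-1$ or $k=n\lceil\ln q/\ln(n+1)\rceil$.

For the lower bounds take $\eta=1/2$. Theorem 5.1 covers $q\le n/128$. Since $N_n$ is nondecreasing, it also gives a lower bound of order $n^2$ for all larger $q$. If $q\ge n^2$ and $n>K_{1/2}$, apply Theorem 5.2 with $j=\lfloor\ln q/(2\ln n)\rfloor$ to get $N_n(q)>jn^2/4$.

(d) On $\mathcal F_n(\delta)$ the iterates converge to $x^*$, by Theorem 4.1 and strong convexity. With $m=\lceil n/\ln n\rceil$, formula (6) gives $\ln\rho_n\ge(2-o(1))\ln n/n^2$.

The classes $\mathcal F_n(\delta)$ shrink as $\delta$ decreases, so Theorem 5.2 applies to every algorithm in the definition of $\rho_n$. Taking $j=\lceil2N/((1-\eta)n^2)\rceil$ and letting $N\to\infty$ gives
$$\ln\rho_n\le\frac{2\ln(K_\eta n)}{(1-\eta)n^2}\qquad(n\ge n_\eta).$$
Let $n\to\infty$ and then $\eta\to0$. □

The algorithm needs no oracle other than function values: the subproblem in Step 3 uses no evaluations and is the standard one treated in [12]. We have not determined the leading constant in (b) for integer $\alpha$, or the exact value of $\rho_n$ for fixed $n$.

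## References

[1] Brent, R.P., (1972), The computational complexity of iterative methods for systems of nonlinear equations, in Complexity of Computer Computations, Plenum Press, pp. 61–71.

[2] Brent, R.P., (1973), Some efficient algorithms for solving systems of nonlinear equations, SIAM J. Numer. Anal., 10, pp. 327–344.

[3] Brent, R.P., Winograd, S. and Wolfe, P., (1973), Optimal iterative processes for root-finding, Numer. Math., 20, pp. 327–341.

[4] Chaudhry, A. and Scheinberg, K., (2025), On complexity of model-based derivative-free methods, arXiv:2510.14935.

[5] Doikov, N. and Grapiglia, G.N., (2023), First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians, arXiv:2309.02412.

[6] Grapiglia, G.N., (2023), Quadratic regularization methods with finite-difference gradient approximations, Comput. Optim. Appl., 85, pp. 683–703.

[7] Gratton, S., Sartenaer, A. and Toint, Ph.L., (2008), Recursive trust-region methods for multiscale nonlinear optimization, SIAM J. Optim., 19, pp. 414–444.

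[8] Karasözen, B., (2015), Derivative free multilevel optimization, TWMS J. App. Eng. Math., 5, pp. 46–60.

[9] Kerger, P., (2026), Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values, arXiv:2607.13335.

[10] Khanh, P.D., Mordukhovich, B.S. and Tran, D.B., (2023), General derivative-free optimization methods under global and local Lipschitz continuity of gradients, arXiv:2311.16850.

[11] Kung, H.T. and Traub, J.F., (1974), Optimal order of one-point and multipoint iteration, J. ACM, 21, pp. 643–651.

[12] Moré, J.J. and Sorensen, D.C., (1983), Computing a trust region step, SIAM J. Sci. Stat. Comput., 4, pp. 553–572.

[13] Nash, S.G., (2000), A multigrid approach to discretized optimization problems, Optim. Methods Softw., 14, pp. 99–116.

[14] Nemirovski, A.S. and Yudin, D.B., (1983), Problem Complexity and Method Efficiency in Optimization, Wiley.

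[15] Peng, Y., Tang, Z. and Jia, W., (2026), Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace, arXiv:2610.27550.

[16] Shamanskii, V.E., (1967), A modification of Newton's method, Ukrainian Math. J., 19, pp. 118–122.

[17] Szegedy, B., (2011), Limits of kernel operators and the spectral regularity lemma, European J. Combin., 32, pp. 1156–1167.

[18] Woodworth, B., Mishchenko, K. and Bach, F., (2023), Two losses are better than one: faster optimization using a cheaper proxy, Proceedings of ICML, arXiv:2302.03542.

[19] Woźniakowski, H., (1975), Generalized information and maximal order of iteration for operator equations, SIAM J. Numer. Anal., 12, pp. 121–135.
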